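# A short proof of the weak and strong optimality criteria for interval convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Li, Zhang and Li gave six criteria for a vector $x^*$ to be weakly or strongly optimal for an interval convex quadratic program. We give short, self-contained proofs of all six, using no solvability theorem for interval systems. We assume that the Hessians are symmetric and positive semidefinite, and that no uncertain off-diagonal entry joins two nonzero coordinates of $x^*$. The last condition is automatic under the original hypothesis that every member of the interval Hessian is (symmetric) positive semidefinite. In the weak criteria, a "feasible matrix" must mean one that is feasible for $x^*$. Counterexamples show that neither proviso can be dropped. We also give criteria that hold without the condition on off-diagonal entries.

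**MR Subject Classification:** 65G40, 90C20.

**Keywords:** interval convex quadratic program, weak optimality, strong optimality, cone of feasible directions.

## §1 Introduction

Optimality of a given point under interval data has been studied mainly for linear programs. Inuiguchi and Sakawa [6] gave tests for uncertain costs. Strong optimality was treated by Luo et al. [7] for inequality constraints and by Hladík [5] for a general model. Weak optimality was treated by Rada et al. [9]. In general, the strong problem is co-NP-hard [2] and the weak problem is NP-hard [9].

For convex quadratic programs, Xia et al. [11] stated a weak and a strong criterion for each of three constraint forms. Their longest proof is that of Theorem 4.1, on strong optimality under equality constraints. It applies Hladík's solvability theorem [3] to obtain $2^n$ linear systems, and then reduces these to the required systems by two arguments by contradiction. Their weak criteria rest on a theorem of Rohn and Kreslová [10]. The shortest related argument known to us is that of Hladík [4, §2 and §4.2], for a robust notion of optimality in linear programming. It also applies [3] to the cone of feasible directions, and then removes absolute values by splitting into orthants. (We have compared our work with [5] only through its abstract.)

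We prove all six criteria directly, under the two provisos in the abstract, which §2 makes precise. The main simplification is to use strong feasibility first. For nonnegative variables, it shows at once that the feasible directions of all scenarios together form one explicit polyhedral cone. No solvability theorem, orthant decomposition of the constraints, or subsequent reduction is then needed. The three weak criteria follow from one nearest-point argument.

The ingredients are not new. Feasible directions and the choices of active rows appear in [4, 11]. The fact that strong feasibility makes certain columns exact is formula (28) of [11], where it enters near the end of the proof. Choosing rows independently is the idea behind the Oettli–Prager theorem [8], and the nearest-point argument is the classical proof of separation for convex sets.

Section 2 fixes the setting, Sections 3 and 4 prove the weak and strong criteria, and Section 5 shows why the provisos are needed.

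## §2 Preliminaries

Our notation largely follows [1, 11]. An interval matrix is
$$\mathbf A=[\underline A,\overline A]=[A_c-A_\Delta,\,A_c+A_\Delta],$$
and interval vectors are written in the same way. The subvector of $d$ indexed by a set $F$ is $d_F$. We use the convention $\operatorname{sgn}0=1$.

For $s\in\{\pm1\}^n$, let $T_s=\operatorname{diag}(s)$. For an interval matrix $\mathbf A$ and an interval vector $\mathbf g$, put
$$A_s=A_c-A_\Delta T_s\in\mathbf A,\qquad g_s=g_c-T_sg_\Delta\in\mathbf g .$$
The matrix $A_s$ is called $A_{es}$ in [11]. A product $ad_j$ is least at the lower endpoint of $a$ if $d_j\ge0$, and at the upper endpoint otherwise. Hence
$$A_sd\le Ad,\qquad g_s^Td\le g^Td\qquad\text{for } s=\operatorname{sgn}d,\ A\in\mathbf A,\ g\in\mathbf g. \tag{1}$$

Let $\mathbf Q$ be an $n\times n$ interval matrix with symmetric endpoints, all of whose symmetric members are positive semidefinite. A *scenario* is a problem
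$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in M(A,b),$$
with $Q=Q^T\in\mathbf Q$, $c\in\mathbf c$, $A\in\mathbf A$ and $b\in\mathbf b$. The region $M(A,b)$ has one of the forms

- (A) $Ax=b,\ x\ge0$;
- (B) $Ax\le b$;
- (C) $Ax\le b,\ x\ge0$.

Fix $x^*\in\mathbb R^n$ throughout.

**Definition 2.1.** The vector $x^*$ is *weakly* feasible (optimal) if it is feasible (optimal) in some scenario, and *strongly* feasible (optimal) if it is so in every scenario.

**Definition 2.2.** A matrix $A\in\mathbf A$ is *feasible for $x^*$* if $x^*\in M(A,b)$ for some $b\in\mathbf b$.

This is the meaning of "feasible matrix" used in the proofs and the first example of [11]. The printed definition there asks only that $M(A,b)\ne\emptyset$, which makes the weak criteria false (Example 1).

Put $G=\{j:x^*_j=0\}$ in forms (A) and (C), and $G=\emptyset$ in form (B). For $x^*\in M(A,b)$, the cone of feasible directions is
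$$K(A,b)=\begin{cases}\{d: d_G\ge0,\ Ad=0\}&\text{in (A)},\\ \{d: d_G\ge0,\ (Ad)_i\le0\text{ whenever }(Ax^*)_i=b_i\}&\text{in (B), (C)}.\end{cases}$$

**Lemma 2.1.** *In any scenario where $x^*$ is feasible, it is optimal if and only if $(c+Qx^*)^Td\ge0$ for all $d\in K(A,b)$.*

*Proof.* With $g=c+Qx^*$, we have
$$f(x^*+\tau d)-f(x^*)=\tau g^Td+\tfrac12\tau^2d^TQd.$$
If $d\in K(A,b)$ and $g^Td<0$, then $x^*+\tau d$ is feasible and better for small $\tau>0$. Conversely, if $x^*+d$ is feasible and better, then $d\in K(A,b)$, and $d^TQd\ge0$ forces $g^Td<0$. □

The objective therefore matters only through the compact convex set of gradients
$$\Gamma=\{c+Qx^*: c\in\mathbf c,\ Q=Q^T\in\mathbf Q\}.$$
The criteria of [11] are written in terms of the box $\mathbf g=[\underline g,\overline g]$ with
$$g_c=c_c+Q_cx^*,\qquad g_\Delta=c_\Delta+Q_\Delta|x^*|.$$
For $x^*\ge0$, its endpoints are $\underline c+\underline Qx^*$ and $\overline c+\overline Qx^*$. The two sets agree under the condition
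$$(Q_\Delta)_{ij}\,x_i^*x_j^*=0\quad\text{for all }i\ne j. \tag{H}$$

**Lemma 2.2.** *If* (H) *holds, then $\Gamma=\mathbf g$.*

*Proof.* As $Q$ ranges over all of $\mathbf Q$ and $c$ over $\mathbf c$, the components of $c+Qx^*$ depend on disjoint data, so $c+Qx^*$ fills $\mathbf g$. By (H), every $Q\in\mathbf Q$ is symmetric on the support of $x^*$. The columns outside the support do not affect $Qx^*$, and they can be refilled within $\mathbf Q$ to make $Q$ symmetric. □

**Remark.** Condition (H) does not restrict the theorems of [11]. That paper assumes that *every* $Q\in\mathbf Q$ is positive semidefinite, and it uses $c+Qx^*$ as the gradient, which presupposes symmetry. If every member of $\mathbf Q$ is symmetric, then $Q_\Delta$ is diagonal and (H) holds for every $x^*$.

Condition (H) also covers both examples of [11], which have uncertain off-diagonal entries. If one instead admits nonsymmetric $Q$ and *defines* optimality by the inequality in Lemma 2.1, then $\Gamma=\mathbf g$ always, and the proofs of the six criteria below apply unchanged. For actual optimality with arbitrary uncertain off-diagonal entries, the criteria are false (Example 2).

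## §3 Checking a point for weak optimality

For $A$ feasible for $x^*$, put $F_A=\{i:(Ax^*)_i\ge\underline b_i\}$ and
$$K_A=\begin{cases}\{d: d_G\ge0,\ Ad=0\}&\text{in (A)},\\ \{d: d_G\ge0,\ (Ad)_{F_A}\le0\}&\text{in (B), (C)}.\end{cases}$$
The three forms of the next theorem are Theorems 3.1, 3.2 and 3.3 of [11]. Weak feasibility is contained in the existence of $A$.

**Theorem 3.1.** *Assume* (H). *In each of the forms* (A), (B), (C), *the vector $x^*$ is weakly optimal if and only if there is a matrix $A$, feasible for $x^*$, such that the linear system*
$$u-v\in K_A,\qquad \overline g^{\,T}u-\underline g^Tv<0,\qquad u,v\ge0 \tag{2}$$
*has no solution.*

*Proof.* Fix $A$ feasible for $x^*$. Then $K_A$ is the smallest of the cones $K(A,b)$. This is clear in (A). In (B) and (C), every active row lies in $F_A$, and the componentwise maximum $b=\max\{Ax^*,\underline b\}\in\mathbf b$ makes all these rows active.

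Let $N=\{p:p^Td\ge0\text{ for all }d\in K_A\}$, a closed convex cone. By Lemma 2.1, $x^*$ is optimal in some scenario with matrix $A$ exactly when $\Gamma$ meets $N$. We show that this happens if and only if (2) has no solution.

"Only if": Let $g\in\Gamma\cap N$. For $u,v\ge0$ with $u-v\in K_A$, we have $\overline g^{\,T}u-\underline g^Tv\ge g^T(u-v)\ge0$.

"If": Suppose $\Gamma\cap N=\emptyset$. Since $\Gamma$ is compact, there is a closest pair $g\in\Gamma$, $p\in N$. Put $d=p-g\neq0$. Moving either point along a segment in its own set cannot reduce the distance, so
$$(g'-g)^Td\le0\le(p'-p)^Td\qquad(g'\in\Gamma,\ p'\in N).$$
Write $K_A$ as an intersection of half-spaces $\{y:a^Ty\ge0\}$. Each such $a$ lies in $N$, and taking $p'=p+a$ gives $a^Td\ge0$. Thus $d\in K_A$. Taking $p'=0$ gives $p^Td\le0$, so
$$g'^Td\le g^Td=p^Td-d^Td<0\qquad\text{for all }g'\in\Gamma. \tag{3}$$
Let $u$ and $v$ be the positive and negative parts of $d$. Then $\overline g^{\,T}u-\underline g^Tv=g'^Td$ for a corner $g'$ of $\mathbf g=\Gamma$. Hence $(u,v)$ solves (2). □

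## §4 Checking a point for strong optimality

Strong optimality implies strong feasibility, so in the proofs of this section we assume that $x^*$ is strongly feasible. Let $U$ be the union of the cones $K(A,b)$ over $A\in\mathbf A$ and $b\in\mathbf b$. The constraints and the objective vary independently, so by Lemma 2.1,
$$x^*\text{ is strongly optimal}\iff g^Td\ge0\ \text{ for all }d\in U,\ g\in\Gamma. \tag{4}$$

Let $S=\{s\in\{\pm1\}^n:s_j=1\text{ for }j\in G\}$, which has $2^{n-|G|}$ elements. Every $d\in U$ has $\operatorname{sgn}d\in S$. Under (H), Lemma 2.2 and (1) therefore allow us to test only the gradients $g_s$, $s\in S$, in (4). It remains to find $U$.

The next three theorems carry the same numbers as in [11]. The signs $h_i$ in Theorems 4.1 and 4.3 there are our $-s_j$, $j\notin G$.

**Theorem 4.1.** *Assume* (H). *In form* (A), *$x^*$ is strongly optimal if and only if it is strongly feasible and, for each $s\in S$, the system*
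$$\underline Ad\le0\le\overline Ad,\qquad d_G\ge0,\qquad g_s^Td<0 \tag{5}$$
*has no solution.*

*Proof.* Strong feasibility gives $(\overline A-\underline A)x^*=0$. Both factors are nonnegative, so $\underline A$ and $\overline A$ agree in every column outside $G$. For $d_G\ge0$, it follows that
$$\underline Ad\le Ad\le\overline Ad\qquad\text{for all }A\in\mathbf A.$$
Each row of $A$ can move continuously from that of $\underline A$ to that of $\overline A$, independently of the other rows. So $Ad=0$ for some $A\in\mathbf A$ exactly when $\underline Ad\le0\le\overline Ad$. Thus
$$U=\{d: \underline Ad\le0\le\overline Ad,\ d_G\ge0\},$$
and (4) is the assertion. □

For the inequality forms, put $h=\operatorname{sgn}x^*$ and $F=\{i:(A_hx^*)_i=\overline b_i\}$. In every scenario, (1) and feasibility give
$$A_hx^*\le Ax^*\le b\le\overline b, \tag{6}$$
so the rows in $F$ are always active. Given any $A\in\mathbf A$, we can make all other rows inactive by replacing them with those of $A_h$ and taking $b=\overline b$. Hence, in both (B) and (C),
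$$U=\{d: d_G\ge0,\ (Ad)_F\le0\text{ for some }A\in\mathbf A\}. \tag{7}$$

**Theorem 4.2.** *Assume* (H). *In form* (B), *$x^*$ is strongly optimal if and only if it is strongly feasible and, for each $s\in\{\pm1\}^n$, the system*
$$(A_sd)_F\le0,\qquad g_s^Td<0 \tag{8}$$
*has no solution.*

*Proof.* A solution of (8) violates (4), because $A_s\in\mathbf A$ and $g_s\in\Gamma$. Conversely, by (7) and (1), any $d$ violating (4) solves (8) with $s=\operatorname{sgn}d$. □

In form (C), a feasible $x^*$ is nonnegative, so $A_h=\underline A$ and $F=\{i:(\underline Ax^*)_i=\overline b_i\}$.

**Theorem 4.3.** *Assume* (H). *In form* (C), *$x^*$ is strongly optimal if and only if it is strongly feasible and, for each $s\in S$, the system*
$$(\underline Ad)_F\le0,\qquad d_G\ge0,\qquad g_s^Td<0 \tag{9}$$
*has no solution.*

*Proof.* By (6), $(\underline Ax^*)_F=(\overline Ax^*)_F$. So the rows of $\underline A$ and $\overline A$ indexed by $F$ agree outside the columns in $G$. Hence $(\underline Ad)_F\le(Ad)_F$ whenever $d_G\ge0$ and $A\in\mathbf A$. Now (7) becomes $U=\{d:(\underline Ad)_F\le0,\ d_G\ge0\}$, and (4) is the assertion. □

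## §5 Illustrative examples

Each of the following examples applies to all three forms.

**Example 1 (the matrix must be feasible for $x^*$).** Take $n=1$, $Q=0$, $c=-1$, $\mathbf A=[0,1]$, $b=0$ and $x^*=1$. The point is feasible only for $A=0$, and that scenario is unbounded. So $x^*$ is weakly feasible but not weakly optimal.

However, $A=1$ has $M(A,b)\neq\emptyset$. For this matrix, (2) requires both $u-v\le0$ and $u-v>0$, so it has no solution. The weak criteria therefore fail with Definition 2.2 of [11] as printed.

**Example 2 (condition (H) cannot be dropped).** Let
$$Q=\begin{pmatrix}2&q\\q&2\end{pmatrix},\quad q\in[0,1],\qquad x^*=(1,1)^T.$$
Use the constraint $x_1+x_2=2$ in (A), and $-x_1-x_2\le-2$ in (B) and (C). The cone of feasible directions is given by $d_1+d_2=0$ and $d_1+d_2\ge0$, respectively.

For $c=0$, every gradient is $(2+q)(1,1)^T$, so $x^*$ is strongly optimal. But $\mathbf g=[2,3]^2$, and $d=(1,-1)^T$ solves (5), (8) and (9) with $g_s=(2,3)^T$.

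For $c=(1,0)^T$, the feasible direction $(-1,1)^T$ has slope $-1$ in every scenario, so $x^*$ is not weakly optimal. But $\mathbf g=[3,4]\times[2,3]$ contains $(3,3)^T\in N$, so (2) has no solution.

Letting the two off-diagonal entries vary separately does not help, because the objective depends only on their mean.

The same proofs give exact criteria when (H) fails. Put
$$\rho(d)=c_\Delta^T|d|+\sum_i(Q_\Delta)_{ii}|x_i^*d_i|+\sum_{i<j}(Q_\Delta)_{ij}|x_i^*d_j+x_j^*d_i|.$$

**Proposition 5.1.** *In the setting of §2, without* (H), *the following hold in each of the three forms.*

1. *$x^*$ is weakly optimal if and only if, for some $A$ feasible for $x^*$, we have $g_c^Td+\rho(d)\ge0$ for all $d\in K_A$.*
2. *$x^*$ is strongly optimal if and only if it is strongly feasible and $g_c^Td-\rho(d)\ge0$ for all $d\in U$, where $U$ is the set computed in §4.*

*Proof.* The independent parameters $c_i$, $Q_{ii}$ and $Q_{ij}=Q_{ji}$ $(i<j)$ enter $(c+Qx^*)^Td$ with coefficients $d_i$, $x_i^*d_i$ and $x_i^*d_j+x_j^*d_i$. The extreme values of $g^Td$ on $\Gamma$ are therefore $g_c^Td\pm\rho(d)$.

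If $\Gamma$ meets $N$, the maximum is nonnegative for every $d\in K_A$. Otherwise (3), whose derivation did not use (H), gives a $d\in K_A$ for which the maximum is negative. This proves part 1. Part 2 is (4), since neither (4) nor the computation of $U$ used (H). □

## §6 Conclusion

Weak optimality asks whether the set of gradients meets the dual of a cone of feasible directions. Strong optimality asks, besides strong feasibility, whether every gradient is nonnegative on the union of these cones. Under (H) the gradients fill a box, and the six criteria of [11] follow directly, with feasible matrices understood as in Definition 2.2. Without (H), Proposition 5.1 takes their place.
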